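# EXPONENTIAL DIVERGENCE OF LEAST-SQUARES COLLOCATION FOR FIRST KIND EQUATIONS WITH KERNELS OF CAUCHY TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unregularized least-squares approximations, computed from exact data, for first kind integral equations on an interval. For the kernels $(1+st)^{-a}$ and $(1+s+t)^{-a}$, $a>0$, and for a test kernel of Pelican and Popa, collocation with $n$ kernel sections at $n$ equally spaced points converges geometrically when the minimal norm solution is analytic. We prove that fitting the same sections to $m\ge Rn$ equally spaced values, for any fixed $R>1$, makes the error grow exponentially for some analytic solutions. After a change of variables these kernels belong to a class, defined by comparison with Cauchy's determinant, which also contains the Laplace and Gaussian kernels. In this class, least-squares approximation by splines on uniform knots diverges in the same way for every choice of data points. Both results follow from a necessary condition for stability, expressed through logarithmic energy. For the first three kernels, nodes of maximal volume restore geometric convergence when $m$ grows polynomially in $n$.

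AMS Subject Classification: 65R20, 65R30, 65F20, 31A15.

Key words and phrases: first kind integral equations, least-squares collocation, oversampling, total positivity, logarithmic energy.

## 1 Least-squares collocation and kernels of Cauchy type

Let $E=[e_1,e_2]$ and $F=[f_1,f_2]$ be nondegenerate intervals in $[0,\infty)$. Let $\nu$ be a finite measure on $F$ with a Lebesgue density bounded below by $w_0>0$. The scalar product and norm of the real space $L^2(\nu)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a continuous kernel $k$ we put $k_s=k(s,\cdot)$ and consider the equation

$$(Tx)(s)=\int_F k(s,t)x(t)\,d\nu(t)=y(s),\qquad s\in E. \tag{1}$$

The data are always exact, that is, $y=Tx$ for some $x\in L^2(\nu)$.

A discretization consists of an $n$-dimensional space $X_n\subset L^2(\nu)$ and a probability measure $\mu_n$ on $E$ with at least $n$ points in its support. The index $n$ may run through any infinite set. The approximation $P_nx$ is the solution $z\in X_n$ of

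$$\int_E (Tz-Tx)^2\,d\mu_n=\min! \tag{2}$$

It will be unique in all cases considered, so $P_n$ is a projection onto $X_n$. In *least-squares collocation*, $\mu_n$ is carried by $m$ points and $X_n$ is spanned by kernel sections at distinct nodes:

$$X_n=\operatorname{span}\{k_{\sigma_1},\dots,k_{\sigma_n}\}. \tag{3}$$

The following facts are classical (see [4, Section 3.3] and [8]).

**Proposition 1** *(i) If $\operatorname{dist}(x,X_n)\to0$ for every $x$, then $P_nx\to x$ for every $x$ if and only if $\sup_n\|P_n\|<\infty$.*

*(ii) If $X_n$ is given by (3) and the support of $\mu_n$ is the set of nodes, then $P_n$ is the orthogonal projection onto $X_n$.*

We call the scheme in (ii) *square* collocation. Pelican and Popa [10] use equally spaced nodes and $m\ge n$ equally spaced data points to produce the problems which they solve by preconditioned Kaczmarz algorithms. Their Remark 7 states, for their test equation, that the approximations converge as $m,n\to\infty$. We shall prove that such convergence is not a property of the method, even for their kernel.

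**Remark 1** Seidman [15] showed that (2) can diverge, and Spies and Temperini [16] showed that the divergence can be arbitrarily fast. In those examples the operator or the subspaces are constructed for the purpose. For finitely smoothing operators and spline spaces, inverse inequalities give convergence [9]. We know of no earlier divergence result for the oversampled scheme (3) with a classical kernel and equally spaced points. In kernel collocation for differential equations, oversampling is in fact used to obtain stability [3].

We next introduce the kernels. Bold letters denote strictly increasing $n$-tuples, and integrals with respect to $\nu^n$ or $\mu_n^n$ are taken over such tuples. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are also used in $L^2(\nu^n)$. We write

$$\Delta(\mathbf s)=\prod_{i<j}(s_j-s_i),\qquad [\mathbf s]=\frac1n\sum_i\delta_{s_i},\qquad K(\mathbf s,\mathbf t)=\det\big(k(s_i,t_j)\big).$$

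The composition formula of Andréief (see [7]), which holds for any finite measure, reads

$$\int\det(u_i(t_j))\det(v_i(t_j))\,d\nu^n=\det\Big(\int u_iv_j\,d\nu\Big). \tag{4}$$

Let $\theta\ge0$ and $\theta e_2f_2<1$. We say that $k$ is *of Cauchy type with parameter $\theta$* if there are real numbers $\gamma_n\ne0$ such that, uniformly in $\mathbf s$ and $\mathbf t$,

$$K(\mathbf s,\mathbf t)=\gamma_n\,\frac{\Delta(\mathbf s)\Delta(\mathbf t)}{\prod_{i,j}(1-\theta s_it_j)}\,e^{o(n^2)}. \tag{5}$$

**Proposition 2** *(i) Let $\Phi(z)=\sum_{j\ge0}a_jz^j$, where $a_j>0$, $a_j^{1/j}\to\theta$ and $0<\theta e_2f_2<1$. Then $\Phi(st)$ is of Cauchy type with parameter $\theta$.*

*(ii) For real $c\neq0$, the kernel $e^{cst}$ is of Cauchy type with parameter $0$.*

*(iii) Multiplication by $g_1(s)g_2(t)$, with $g_1,g_2$ positive and continuous, preserves (5).*

**Proof.** (i) By the Cauchy–Binet formula,

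$$K(\mathbf s,\mathbf t)=\sum_{j_1<\dots<j_n}a_{j_1}\cdots a_{j_n}\det(s_i^{j_l})\det(t_i^{j_l}),$$

and all the generalized Vandermonde determinants here are nonnegative. For $a_j=\tau^j$ the sum is Cauchy's determinant

$$\tau^{n(n-1)/2}\,\Delta(\mathbf s)\Delta(\mathbf t)\Big/\prod_{i,j}(1-\tau s_it_j).$$

For each small $\varepsilon>0$ there is $M$ with $M^{-1}(\theta-\varepsilon)^j\le a_j\le M(\theta+\varepsilon)^j$ for all $j$. We compare term by term and take $\gamma_n=\theta^{n(n-1)/2}$. The last factor in (5) then lies between $M^{-n}e^{-C\varepsilon n^2}$ and $M^ne^{C\varepsilon n^2}$, with $C$ independent of $\varepsilon$.

(ii) By the Harish-Chandra–Itzykson–Zuber formula [6], $K/(\Delta(\mathbf s)\Delta(\mathbf t))$ is a nonzero constant times the average of $\exp(c\operatorname{tr}(\operatorname{diag}(\mathbf s)\,U\operatorname{diag}(\mathbf t)\,U^*))$ over the unitary group. This average is $e^{O(n)}$.

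(iii) The determinant changes by a factor $e^{O(n)}$. ∎

Let $\mathcal M(E)$ and $\mathcal M(F)$ be the sets of probability measures on $E$ and $F$, with the weak topology. They are compact and metrizable. For $\alpha\in\mathcal M(E)$ and $\beta\in\mathcal M(F)$ we set

$$U^\alpha(s)=\int\log\frac1{|s-s'|}\,d\alpha(s'),\qquad I(\alpha)=\int U^\alpha\,d\alpha,$$

$$V_\alpha(t)=-\int\log(1-\theta st)\,d\alpha(s),\qquad L(\alpha,\beta)=\int V_\alpha\,d\beta .$$

We denote by $\hat\alpha\in\mathcal M(F)$ the measure with density

$$\frac{1}{\pi\sqrt{(t-f_1)(f_2-t)}}\int\frac{\sqrt{(1-\theta sf_1)(1-\theta sf_2)}}{1-\theta st}\,d\alpha(s). \tag{6}$$

Interchanging $E$ and $F$ defines $U^\beta$, $I(\beta)$, $V_\beta$ and $\hat\beta\in\mathcal M(E)$. The function $L$ is jointly continuous.

For $N>0$, let $I_N$ be the energy with the truncated kernel $\min(N,\log(1/|s-s'|))$. It is continuous, it increases to $I$ as $N\to\infty$, and

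$$\Delta(\mathbf s)^2\le\exp\big(-n^2I_N([\mathbf s])+nN\big). \tag{7}$$

**Proposition 3** *(i) The function $U^{\hat\alpha}-V_\alpha$ is constant on $F$, and $\hat\alpha$ is the unique minimizer of $I(\beta)-2L(\alpha,\beta)$ over $\mathcal M(F)$. The same holds with $E$ and $F$ interchanged.*

*(ii) If $\theta>0$, the map $\alpha\mapsto\hat\alpha$ is injective.*

*(iii) Exactly one pair $(\alpha_*,\rho_*)$ satisfies $\hat\alpha_*=\rho_*$ and $\hat\rho_*=\alpha_*$. Up to normalization,*

$$d\alpha_*=\frac{ds}{\sqrt{(s-e_1)(e_2-s)(1-\theta f_1s)(1-\theta f_2s)}},\qquad d\rho_*=\frac{dt}{\sqrt{(t-f_1)(f_2-t)(1-\theta e_1t)(1-\theta e_2t)}}. \tag{8}$$

**Proof.** (i) For $\alpha=\delta_s$, formula (6) is the balayage onto $F$ of a unit mass at $1/(\theta s)$, or the arcsine measure if $\theta s=0$ [14, Section II.4]. Its potential on $F$ is $-\log(1-\theta st)$ plus a constant. Integration in $s$ gives the first assertion. Consequently, if $I(\beta)<\infty$,

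$$I(\beta)-2L(\alpha,\beta)=I(\hat\alpha)-2L(\alpha,\hat\alpha)+I(\beta-\hat\alpha).$$

The difference of two distinct probability measures of finite energy has positive energy [14, Lemma I.1.8], which gives the second assertion.

(ii) If $\hat\alpha=\hat\alpha'$, then $V_\alpha-V_{\alpha'}$ is constant on $F$, hence on the disc $|t|<1/(\theta e_2)$. Its Taylor coefficients show that $\alpha$ and $\alpha'$ have the same moments.

(iii) The measures (8) satisfy both equations, by (6) and the identity

$$\int_E\frac{ds}{(1-\theta st)\sqrt{(s-e_1)(e_2-s)}}=\frac{\pi}{\sqrt{(1-\theta e_1t)(1-\theta e_2t)}}.$$

All the measures (6) dominate a fixed positive multiple of the arcsine measure. Both maps are therefore strict contractions in total variation, which gives uniqueness. ∎

We now describe the trial spaces. If $u_1,\dots,u_n$ is an orthonormal basis of $X_n$, we call $\varphi_n(\mathbf t)=\det(u_i(t_j))$ the *determinant of $X_n$*. It is determined up to sign, and $\|\varphi_n\|=1$ by (4).

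The sequence $(X_n)$ is *regular with density $\rho\in\mathcal M(F)$* if one can take $\varphi_n\ge0$ and if every neighbourhood $\mathcal U$ of $\rho$ admits $c>0$ with

$$\int_{[\mathbf t]\notin\mathcal U}\varphi_n^2\,d\nu^n\le e^{-cn^2}\quad\text{for all large }n. \tag{9}$$

We shall compare $X_n$ with the spaces of weighted polynomials

$$W_{n,\alpha}=\{e^{nV_\alpha}q:\ \deg q<n\}.$$

Their determinants are $\chi_\alpha=D_\alpha/\|D_\alpha\|$, where

$$D_\alpha(\mathbf t)=\Delta(\mathbf t)\,e^{n^2L(\alpha,[\mathbf t])}. \tag{10}$$

The quantity $d(\alpha,\alpha')=\max_F|V_\alpha-V_{\alpha'}|$ is weakly continuous, and

$$e^{-n^2d(\alpha,\alpha')}\le D_{\alpha'}/D_\alpha\le e^{n^2d(\alpha,\alpha')}. \tag{11}$$

**Proposition 4** *The following sequences are regular:*

*(i) the spaces $W_{n,\alpha}$, with density $\hat\alpha$, and the polynomials of degree less than $n$, with the arcsine density;*

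*(ii) the spaces (3), with density $\hat\sigma$, if $k$ is of Cauchy type and the empirical measures of the nodes converge to $\sigma$;*

*(iii) the splines of a fixed order with equally spaced simple knots in $F$, with the uniform density.*

**Proof.** (i) This is the usual large deviation argument for logarithmic gases [1]. Let $J$ be the minimum in Proposition 3(i), and let $\mathcal U$ be an open neighbourhood of $\hat\alpha$. By lower semicontinuity and compactness, there are $c>0$ and $N$ such that $I_N(\beta)-2L(\alpha,\beta)\ge J+2c$ outside $\mathcal U$. By (7),

$$D_\alpha(\mathbf t)^2\le e^{-n^2(J+2c)+nN}\qquad\text{if }[\mathbf t]\notin\mathcal U.$$

Let $g$ be the density (6). Jensen's inequality for the product measure $\hat\alpha^n$ gives

$$\|D_\alpha\|^2\ge\frac{w_0^n}{n!}\exp\Big(-n(n-1)I(\hat\alpha)+2n^2L(\alpha,\hat\alpha)-n\int g\log g\Big)=e^{-n^2J-o(n^2)}.$$

These two bounds imply (9). For polynomials, replace $V_\alpha$ by $0$.

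(ii) By (5) and (11), $\varphi_n=\chi_\sigma e^{o(n^2)}$ uniformly, so (i) applies.

(iii) The B-spline determinant $\det(B_i(t_j))$ is nonnegative, and it vanishes unless $t_i\in\operatorname{supp}B_i$ for all $i$ [2]. These conditions force $t_i=f_1+(f_2-f_1)i/n+O(1/n)$. Hence the integral in (9) is zero for large $n$. ∎

It remains to describe the data. We say that $(\mu_n)$ *resolves* $\alpha\in\mathcal M(E)$ if $I(\alpha)<\infty$ and, for every neighbourhood $\mathcal U$ of $\alpha$,

$$\liminf_{n}\frac1{n^2}\log\int_{[\mathbf s]\in\mathcal U}\Delta(\mathbf s)^2\,d\mu_n^n\ge-I(\alpha). \tag{12}$$

Fix a $C^1$ map $p$ of $[0,1]$ onto $E$ such that, for some $c_0>0$,

$$|p(u)-p(u')|\ge c_0|u-u'|^2. \tag{13}$$

Let $\lambda$ be the image of Lebesgue measure under $p$. Take points $u_1<\dots<u_m$ in $[0,1]$, equally spaced with step $h$, such that $u_1\le h$ and $1-u_m\le h$. We call $\mu_n$ a *grid of size $m$* if it is carried by the points $p(u_i)$ and gives each of them mass at least $1/(2m)$. We also allow $m=\infty$, which means $\mu_n=\lambda$.

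**Proposition 5** *Let $\mu_n$ be grids of size $m\ge Rn$ for all large $n$. If $g$ is a continuous probability density on $[0,1]$ with $\max g<R$, then $(\mu_n)$ resolves the image $\alpha$ of $g\,du$ under $p$.*

**Proof.** The energy of $\alpha$ is finite by (13). Let $M=\max g<M'<R$. Choose $\tau_j$ with $\int_0^{\tau_j}g=(j-1)/n$, and put

$$J_j=[\tau_j,\ \tau_j+1/(M'n)],\qquad j=1,\dots,n.$$

These are disjoint subintervals of $[0,1]$. For large $n$ each has length at least $h$, so it contains at least $|J_j|/(2h)$ grid points. Since $h\le1/(m-1)$, we get $\mu_n(p(J_j))\ge|J_j|/8$. This also holds for $m=\infty$. The product of these masses is $e^{-o(n^2)}$.

Take any $z_j\in J_j$, and let $\mathbf s$ consist of the points $p(z_j)$. Then $[\mathbf s]\to\alpha$, uniformly in this choice. Moreover $|z_i-z_j|\ge b|i-j|/n$, where $b=1/M-1/M'$.

Define $\varepsilon_N$ by $c_0\varepsilon_N^2=e^{-N}$. By (13), truncation at $N$ lowers $\log(1/|p(z_i)-p(z_j)|)$ by at most $2\log^+(\varepsilon_N/|z_i-z_j|)$. Since $\sum_{l\ge1}\log^+(A/l)\le A$ for $A>0$, we obtain

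$$-\log\Delta(\mathbf s)^2\le n^2I_N([\mathbf s])+4n^2\varepsilon_N/b .$$

Letting first $n\to\infty$ and then $N\to\infty$ proves (12). ∎

**Remark 2** The pair (8) is the classical equilibrium distribution of a condenser formed by two intervals [14]. The idea that a grid acts on an energy problem as an upper bound for the density is due to Rakhmanov [13].

## 2 Divergence and convergence of the least-squares approximations

For $\delta>0$, let $\mathcal A_\delta$ be the Banach space of bounded analytic functions on $\{z\in\mathbb C:\operatorname{dist}(z,F)<\delta\}$ which are real on $F$, with the supremum norm $\|\cdot\|_\delta$. We call $(P_n)$ *exponentially unstable* if there are $c,\delta>0$ and $v_n\in\mathcal A_\delta$ such that

$$\|v_n\|_\delta\le1,\qquad\|P_nv_n\|\ge e^{2cn}\qquad\text{for all large }n. \tag{14}$$

This property gives divergence for fixed solutions, along the whole sequence.

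**Proposition 6** *If bounded linear operators $P_n$ on $L^2(\nu)$ satisfy (14), then for a dense set of $x\in\mathcal A_\delta$ we have $\|P_nx-x\|\ge e^{cn}$ for all large $n$.*

**Proof.** Fix $x_0\in\mathcal A_\delta$ and $\tau>0$. Put $x=x_0+\tau\sum_n\xi_nn^{-2}v_n$, with $\xi_n$ independent and uniform on $[-1,1]$. Conditioning on all the variables except $\xi_n$ shows that, for large $n$,

$$\Pr\big(\|P_nx\|\le2e^{cn}\big)\le2n^2e^{-cn}/\tau .$$

By the Borel–Cantelli lemma, almost every $x$ has the stated property. Also $\|x-x_0\|_\delta=O(\tau)$. ∎

The main result is a necessary condition for avoiding (14).

**Theorem 1** *Let $k$ be of Cauchy type and let $(X_n)$ be regular with density $\rho$. If $(P_n)$ is not exponentially unstable, there is $\alpha\in\mathcal M(E)$ such that*

$$\hat\alpha=\rho \tag{15}$$

*and, for every $\alpha'$ resolved by $(\mu_n)$,*

$$I(\alpha)-2L(\alpha,\rho)\le I(\alpha')-2L(\alpha',\rho). \tag{16}$$

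**Proof.** *Step 1. Reduction to weighted polynomials.* The functions $V_\alpha$ are analytic in a fixed neighbourhood of $F$, with derivatives bounded uniformly in $\alpha$. Let $v=e^{nV_\alpha}q\in W_{n,\alpha}$, let $r>0$ be small, and let $\operatorname{dist}(z,F)<r^3$. Choose an interval $J\subset F$ of length $r$ which contains the point of $F$ nearest to $z$.

The function $V_\alpha$ varies by $O(r)$ on $J\cup\{z\}$. Expansion in Legendre polynomials gives $\max_J|q|\le nr^{-1/2}\|q\|_{L^2(J)}$. Bernstein's growth inequality gives $|q(z)|\le e^{O(r)n}\max_J|q|$. Therefore

$$\|v\|_{r^3}\le (w_0r)^{-1/2}\,n\,e^{Crn}\|v\|,$$

with $C$ independent of $r$, $n$ and $\alpha$.

Let $M_n$ be the supremum over $\alpha$ of the $L^2(\nu)$ operator norms of $P_n$ restricted to $W_{n,\alpha}$. If $\liminf n^{-1}\log M_n>0$, the last inequality with a small $r$ gives (14). We may thus pass to a subsequence on which

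$$M_n\le e^{o(n)}. \tag{17}$$

*Step 2. The determinant of the projection.* Let $(u_i)$ be an orthonormal basis of $X_n$ with $\varphi_n\ge0$, and put $\psi(\mathbf s)=\det((Tu_i)(s_j))$. By (4), (5) and the positivity of $\varphi_n$,

$$\psi(\mathbf s)=\int K(\mathbf s,\mathbf t)\varphi_n(\mathbf t)\,d\nu^n=\gamma_n\Delta(\mathbf s)\,\langle D_{[\mathbf s]},\varphi_n\rangle\,e^{o(n^2)}. \tag{18}$$

In particular $\psi$ never vanishes, so (2) has a unique solution and $Z_n=\int\psi^2d\mu_n^n>0$.

Let $Q_n$ be the law of $[\mathbf s]$ under the probability measure $\psi^2d\mu_n^n/Z_n$. On a further subsequence, $Q_n$ converges weakly to a probability measure on the compact space $\mathcal M(E)$. Choose $\alpha$ in the support of the limit. Then

$$\liminf_n Q_n(\mathcal U)>0\quad\text{for every open }\mathcal U\ni\alpha. \tag{19}$$

Let $(w_i)$ be an orthonormal basis of $W_{n,\alpha}$ with determinant $\chi_\alpha$, and put $\tilde\psi(\mathbf s)=\det((Tw_i)(s_j))$. Formula (18) holds for $\tilde\psi$ with $\chi_\alpha$ in place of $\varphi_n$. Thus $\psi\tilde\psi>0$.

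By the normal equations of (2), the matrix of $P_n:W_{n,\alpha}\to X_n$ in these bases is $G^{-1}B$, where

$$G_{ij}=\int Tu_i\,Tu_j\,d\mu_n,\qquad B_{ij}=\int Tu_i\,Tw_j\,d\mu_n .$$

Applying (4) to both matrices gives

$$M_n^n\ge\frac{\det B}{\det G}=\frac1{Z_n}\int\psi\tilde\psi\,d\mu_n^n. \tag{20}$$

If $d([\mathbf s],\alpha)<\varepsilon$, then (11) and (18) give

$$\frac{\tilde\psi(\mathbf s)}{\psi(\mathbf s)}\ge e^{-2\varepsilon n^2-o(n^2)}\frac{\langle D_\alpha,\chi_\alpha\rangle}{\langle D_\alpha,\varphi_n\rangle}=\frac{e^{-2\varepsilon n^2-o(n^2)}}{\langle\chi_\alpha,\varphi_n\rangle}.$$

We restrict the integral in (20) to these tuples and use (17) and (19). Since $\varepsilon$ is arbitrary,

$$\langle\chi_\alpha,\varphi_n\rangle\ge e^{-o(n^2)}. \tag{21}$$

*Step 3. Proof of (15).* If $\rho\ne\hat\alpha$, choose disjoint neighbourhoods $\mathcal U_1$ of $\rho$ and $\mathcal U_2$ of $\hat\alpha$. By the Cauchy–Schwarz inequality, (9) and Proposition 4(i),

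$$\langle\chi_\alpha,\varphi_n\rangle\le\Big(\int_{[\mathbf t]\notin\mathcal U_1}\varphi_n^2\,d\nu^n\Big)^{1/2}+\Big(\int_{[\mathbf t]\notin\mathcal U_2}\chi_\alpha^2\,d\nu^n\Big)^{1/2}\le2e^{-cn^2}$$

for some $c>0$. This contradicts (21).

*Step 4. Proof of (16).* Let $\alpha'$ be resolved, put $\ell=L(\alpha',\rho)-L(\alpha,\rho)$, and fix $\varepsilon>0$. The set

$$\mathcal U_1=\{\beta:\ L(\alpha',\beta)-L(\alpha,\beta)>\ell-\varepsilon\}$$

is a neighbourhood of $\rho$. By (9), (21) and the Cauchy–Schwarz inequality, the tuples with $[\mathbf t]\in\mathcal U_1$ contribute at least half of $\langle D_\alpha,\varphi_n\rangle$ for large $n$. From (10) it follows that

$$\langle D_{\alpha'},\varphi_n\rangle\ge\tfrac12e^{n^2(\ell-\varepsilon)}\langle D_\alpha,\varphi_n\rangle .$$

We restrict the integral defining $Z_n$ to $d([\mathbf s],\alpha')<\varepsilon$ and use (11), (12) and (18). This gives

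$$Z_n\ge\gamma_n^2\langle D_\alpha,\varphi_n\rangle^2\exp\big(n^2(2\ell-I(\alpha')-4\varepsilon)-o(n^2)\big). \tag{22}$$

Now let $a<I(\alpha)$ be a real number. By (7), there is an open $\mathcal U\ni\alpha$ such that, for large $n$, the condition $[\mathbf s]\in\mathcal U$ implies both $\Delta(\mathbf s)^2\le e^{-an^2}$ and $d([\mathbf s],\alpha)<\varepsilon$. Hence

$$Q_n(\mathcal U)\,Z_n\le\gamma_n^2\langle D_\alpha,\varphi_n\rangle^2\exp\big(n^2(2\varepsilon-a)+o(n^2)\big). \tag{23}$$

From (19), (22) and (23) we get $a+2\ell\le I(\alpha')+6\varepsilon$. Letting $\varepsilon\to0$ and $a\to I(\alpha)$ proves (16). ∎

We apply this condition to the usual discretizations.

**Theorem 2** *Let $k$ be of Cauchy type with parameter $\theta$. Then $(P_n)$ is exponentially unstable in each of the following cases.*

*(a) $X_n$ consists of the splines of a fixed order with equally spaced simple knots, and the measures $\mu_n$ are arbitrary.*

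*(b) $\theta>0$, the $\mu_n$ are grids of size $m\ge Rn$ for a fixed $R>1$, and $X_n$ is given by (3) with nodes whose empirical measures converge to $\lambda$, where $\lambda\ne\alpha_*$. The last condition holds whenever $p'(1)\ne0$.*

*(c) The $\mu_n$ are grids with $m/n\to\infty$, and $(X_n)$ is any regular sequence with density $\rho\neq\rho_*$. For $\theta>0$ this includes the polynomials, and the spaces (3) with any limiting node distribution other than $\alpha_*$.*

**Proof.** Suppose the contrary, and take $\alpha$ from Theorem 1.

(a) Here $\rho$ is uniform, while the density (6) is unbounded. This contradicts (15).

(b) By Proposition 4(ii), $\rho=\hat\lambda$. Then (15) and Proposition 3(ii) give $\alpha=\lambda$.

Let $\eta$ be continuous on $[0,1]$ with mean zero. Since $R>1$, Proposition 5 shows that the image $\alpha'$ of $(1+\varepsilon\eta)\,du$ is resolved for all small $\varepsilon$ of either sign. The right side of (16) is then a quadratic polynomial in $\varepsilon$ with a local minimum at $0$. Hence

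$$\int_0^1(U^\lambda-V_\rho)(p(u))\,\eta(u)\,du=0 .$$

By (13), the truncated potentials of $\lambda$ converge uniformly, so $U^\lambda$ is continuous on $E$. It follows that $U^\lambda-V_\rho$ is constant on $E$. By Proposition 3(i), so is $U^\lambda-U^{\hat\rho}$. Thus $I(\lambda-\hat\rho)=0$ and $\lambda=\hat\rho$. Proposition 3(iii) now gives $\lambda=\alpha_*$, a contradiction.

If $p'(1)\ne0$, the subinterval of length $r$ at the endpoint $p(1)$ has $\lambda$-measure $O(r)$. Its $\alpha_*$-measure has order $\sqrt r$, so $\lambda\neq\alpha_*$.

(c) Let $g$ be the density of $\hat\rho$, and let $\alpha_N$ be the probability measure with density proportional to $\min(g,N)$. Since $p$ is $C^1$ and monotone, $\alpha_N$ is the image of a continuous density on $[0,1]$. It is resolved, because Proposition 5 applies with every $R$.

We put $\alpha'=\alpha_N$ in (16) and let $N\to\infty$. By dominated convergence, (16) holds with $\alpha'=\hat\rho$. Proposition 3(i) then gives $\alpha=\hat\rho$. Together with (15), this forces $\rho=\rho_*$, a contradiction. The final assertion follows from (8) and Propositions 3(ii) and 4. ∎

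**Remark 3** The proof explains the effect of oversampling. By (20), the least-squares method behaves like an average of methods which collocate at $n$ of the $m$ data points, with weights $\psi^2$. For square collocation these points are the nodes. If $m\ge Rn$, the weights favour a different distribution $\alpha$. The test space then has density $\hat\alpha$, the trial space has density $\hat\lambda$, and their determinants are almost orthogonal.

**Remark 4** Case (a) is a relative of the Runge phenomenon, which has been analysed by potential theory for kernel interpolation [11] and for general approximation from equally spaced samples [12]. Case (b) is of a different kind, since interpolation at the same nodes has norm one. The instability there is caused by the additional exact equations.

The next theorem shows that the kernel sections themselves approximate well, and that a suitable choice of nodes removes the exponential growth. Part (ii) uses the maximal volume argument of rank-revealing QR factorizations [5].

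**Theorem 3** *Let $k(s,t)=g_1(s)\Phi(st)$, with $g_1$ and $\Phi$ as in Proposition 2, and let $X_n$ be given by (3).*

*(i) For each $\delta>0$ there are $C,c>0$ such that $\operatorname{dist}(x,X_n)\le Ce^{-cn}\|x\|_\delta$ for all $x\in\mathcal A_\delta$ and all choices of nodes. In particular, square collocation converges geometrically on $\mathcal A_\delta$.*

*(ii) Let $\mu_n=m^{-1}\sum_{i=1}^m\delta_{s_i}$, where at least $n$ of the $s_i$ are distinct. Choose the nodes among the $s_i$ so that the Gram determinant of $k_{\sigma_1},\dots,k_{\sigma_n}$ is maximal. Then, for every $x\in L^2(\nu)$,*

$$\|P_nx-x\|\le\sqrt{1+n(m-n)}\;\operatorname{dist}(x,X_n). \tag{24}$$

*Thus the convergence on $\mathcal A_\delta$ is geometric if $\log m=o(n)$.*

**Proof.** (i) Let $z\perp X_n$ with $\|z\|=1$, and fix $r$ with $e_2<r<1/(\theta f_2)$. The function

$$Y(s)=\int\Phi(st)z(t)\,d\nu(t)=\sum_ja_j\langle z,t^j\rangle s^j$$

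is analytic on $|s|\le r$, is bounded there independently of $z$, and vanishes at the nodes. Division by their Blaschke product gives $|Y(s)|\le C\kappa^n$ for $|s|\le e_2$, where $\kappa=2re_2/(r^2+e_2^2)<1$. By Cauchy's estimates, $|\langle z,t^j\rangle|\le\kappa^nC_1^{j+1}$ for a constant $C_1\ge1$.

Let $\|x\|_\delta\le1$. By Bernstein's theorem, $x$ is within $Ce^{-c_1l}$ on $F$ of a polynomial of degree at most $l$. This polynomial is bounded on $F$ independently of $l$, so the absolute values of its coefficients sum to at most $C_2^{l+1}$. Hence

$$|\langle z,x\rangle|\le C'e^{-c_1l}+\kappa^n(C_1C_2)^{l+1}.$$

We take $l=\lfloor\varepsilon n\rfloor$ with $\varepsilon$ small. The last assertion follows from Proposition 1(ii).

(ii) Let $\Gamma$ be the Gram matrix of the chosen sections, and put $b=\max_i\operatorname{dist}(k_{s_i},X_n)$. Let $b_j$ be the distance from $k_{\sigma_j}$ to the span of the other chosen sections. Replacing $\sigma_j$ by any $s_i$ cannot increase $\det\Gamma$, so $b\le b_j$. Since $(\Gamma^{-1})_{jj}=b_j^{-2}$, we obtain $b^2\|\Gamma^{-1}\|\le n$.

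Let $z$ be the component of $x$ orthogonal to $X_n$. Then

$$\|P_nz\|^2\le\|\Gamma^{-1}\|\sum_{i=1}^m\langle P_nz,k_{s_i}\rangle^2\le\|\Gamma^{-1}\|\sum_{i=1}^m\langle z,k_{s_i}\rangle^2\le n(m-n)\|z\|^2 .$$

The middle inequality holds because $TP_nz$ is an orthogonal projection of $Tz$ in $L^2(\mu_n)$. Finally, $P_nx-x=P_nz-z$ and $P_nz\perp z$, which gives (24). ∎

**Remark 5** The exception in Theorem 2(c) cannot be removed. For the kernels of Theorem 3, take equally weighted grids of size $m=n^2$ and nodes of maximal volume. By (24), no subsequence is exponentially unstable, so the empirical measures of these nodes converge to $\alpha_*$. We do not prove that every node sequence with this limit is stable.

## 3 Application to classical kernels and to the model problem

On $[0,1]^2$, the Laplace kernel $e^{-st}$ and the Gaussian kernel $e^{-(s-t)^2}=e^{-s^2}e^{-t^2}e^{2st}$ are of Cauchy type with $\theta=0$. Theorem 2(a) applies to both.

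The kernels $(1+st)^{-a}$ and $(1+s+t)^{-a}$, $a>0$, are covered through the identities

$$1+st=(1+s)\Big(1-\frac{s}{1+s}(1-t)\Big),\qquad 1+s+t=(2+s)\Big(1-\frac{1-t}{2+s}\Big).$$

We take $\Phi(z)=(1-z)^{-a}$, so that $\theta=1$, and replace $t$ by $1-t$. The map $p(u)$ is $u/(1+u)$ in the first case and $1/(2+u)$ in the second. Both maps satisfy (13) and $p'(1)\ne0$. Thus Theorems 2 and 3 apply, with grids equally spaced in the original variable.

The model problem of [10] has the kernel

$$k(s,t)=\frac1{\sqrt{1+(2s-1)^2(2t-1)^2}},\qquad s,t\in[0,1], \tag{25}$$

with Lebesgue measure. Put $s_i=(i-1)/(m-1)$ and $\sigma_j=(j-1)/(n-1)$, and let $A$ be the $m\times n$ matrix with entries $\int_0^1k(s_i,t)k(\sigma_j,t)\,dt$. The approximation is

$$X_{m,n}=\sum_{j=1}^n\xi_j\,k(\sigma_j,\cdot), \tag{26}$$

where $\xi$ is the minimal norm least-squares solution of $A\xi=(y(s_i))_{i=1}^m$.

**Corollary 1** *For the kernel (25), let $R>1$ and let $m(n)\ge Rn$ be any sequence of integers. There are $c>0$ and a function $x$, analytic in a neighbourhood of $[0,1]$, which is the minimal norm solution for the data $y=Tx$ and satisfies, for all large $n$,*

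$$\|X_{n,n}-x\|_{L^2([0,1])}\le e^{-cn},\qquad\|X_{m(n),n}-x\|_{L^2([0,1])}\ge e^{cn}. \tag{27}$$

**Proof.** Put $u=|2s-1|$, $p(u)=u^2/(1+u^2)$ and $\tau=4t(1-t)$. Then

$$k(s,t)=(1-p(u))^{1/2}\,(1-p(u)\tau)^{-1/2}.$$

This kernel has the form required in Theorem 3, with $E=[0,\frac12]$, $F=[0,1]$ and $\theta=1$. The image $\nu$ of $dt$ has density $\frac12(1-\tau)^{-1/2}\ge\frac12$. The map $p$ satisfies (13) with $c_0=\frac14$, and $p'(1)=\frac12$.

The substitution identifies $L^2(\nu)$ isometrically with the functions symmetric about $t=\frac12$. The operator $T$ annihilates the antisymmetric functions. It is injective on the symmetric ones, because $Tx=0$ forces all the moments $\langle x,\tau^j\rangle$ to vanish. Hence every symmetric $x$ is the minimal norm solution for its own data.

In the variable $u$, the data points form a grid of size $\lceil m/2\rceil$ with masses $1/m$ or $2/m$. The nodes become $\lceil n/2\rceil$ distinct equally spaced points, and (26) is the corresponding solution of (2). If $1<R'<R$, then $\lceil m/2\rceil\ge R'\lceil n/2\rceil$ for large $n$.

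We apply Theorem 2(b) separately to even and odd $n$. After decreasing $c$ and $\delta$, we obtain (14) for the whole sequence of operators $x\mapsto X_{m(n),n}$. Proposition 6 gives an element of $\mathcal A_\delta$ satisfying the second inequality in (27). Theorem 3(i) gives the first, after a further decrease of $c$. Composition with $4t(1-t)$ preserves analyticity. ∎

**Remark 6** One may take $m=2n-1$. This keeps every equation of the convergent square scheme and adds the exact equations at the midpoints. The divergence belongs to the discrete least-squares solution itself. It is therefore inherited by any solver which computes that solution exactly, whatever its preconditioner or relaxation parameters.

**Remark 7** The particular data in [10] cannot show the effect. Their minimal norm solution is $x\equiv1=k(\frac12,\cdot)$, which lies in the trial space for odd $n$, and all the reported values of $n$ are odd. The inconsistent part $2s-1$ of the data is orthogonal on the grid to every column of $A$. With exact integrals, (26) therefore returns $x$ itself for odd $n$ and $m\ge n$.

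**Remark 8** Our results are asymptotic, and they concern exact integrals and exact arithmetic. We give no numerical value for $c$ in (27), and it may be small. They do not cover the Tikhonov regularized problems solved in the experiments of [10]. They show that, for general solutions, the equally spaced oversampled scheme needs such a regularization or another modification even when the data contain no noise.
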